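\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,bottom=4cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Binary Classification Under $\ell_0$ Attacks for Dependent Noise:\\
An Entropy Formula for the Critical Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\ell_0$ adversary may overwrite $k$ of the $d$ coordinates of an input. For
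two classes in smooth i.i.d.\ noise, Delgosha, Hassani and Pedarsani found a phase
transition at $k=\sqrt d$. We locate the transition for a noise vector $Z$ with a
general joint density. Under mild conditions, and in almost all coordinate
systems, it occurs at the solution $k_*$ of
\[
 h\big(Z+G/\sqrt{k_*}\big)-h(Z)=k_*,
\]
up to a factor $d^{o(1)}$. Here $h$ is differential entropy and $G$ is standard
Gaussian. Below $k_*$, the error that the linear classifier has without an adversary
remains achievable. Above $k_*$, the error of every classifier is at least
$1/2-o(1)$. Every exponent in $[1/2,1)$ occurs, even for uncorrelated noise. For
isotropic log-concave data we show that the largest possible exponent, over all
coordinate systems, is $2/3$. We also prove a bounded differences inequality for
all such distributions. Its tail is $\exp(-k^{3/2}/d)$, and this is sharp, up to
logarithmic factors in the exponent.
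\end{abstract}

\section{Introduction}

Changing a few pixels, words or sensor readings is often enough to change the
decision of a classifier. Such attacks are modeled by an adversary who replaces at
most $k$ coordinates of the input by arbitrary values. A basic question is how large
a budget $k$ can be tolerated by the best classifier for a given data distribution.

For independent coordinates, much is known. Clipped likelihood ratio tests go
back to Huber~\cite{huber}. Concentration in the Hamming metric~\cite{mcd} makes
attacks of size about $\sqrt d$ unavoidable for product-like
data~\cite{mdm,shafahi}. Delgosha, Hassani and Pedarsani~\cite{dhp22} studied the
model $x_i=yc/\sqrt d+z_i$, where $y=\pm1$ is the label and the $z_i$ are i.i.d.\
with a smooth density. They showed that truncation neutralizes budgets below
$d^{1/2-\epsilon}$, and that a coordinatewise coupling erases the label with budget
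$d^{1/2+\epsilon}$. Their earlier paper~\cite{dhp21} gives bounds for correlated
Gaussian noise and shows that they match for diagonal covariance matrices.

Dependence changes the problem, because an overwritten coordinate can be checked
against the others. This effect has been studied in estimation under coordinate
corruptions~\cite{lprt,ddklp}. Hamming concentration is available under weak
dependence~\cite{marton}, and entropy tensorization holds for smooth, strongly
log-concave densities~\cite{alz}. For general convex bodies, the effect of changing
one coordinate has been studied in connection with sampling~\cite{lv,fern,kv}.
Iterating those one-step bounds gives no concentration at distances $k=o(d)$.

We ask which feature of a general noise distribution determines the tolerable
budget. The answer is the amount of entropy that the noise gains under a small
Gaussian perturbation. Our contributions are the following.

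\begin{itemize}
\item We prove an achievability result for noise with a general joint density,
observed in a random orthonormal basis. The classifier repairs the input before
summing its coordinates. The analysis combines the information spectrum
method~\cite{vh} with a random subspace argument in the spirit of compressed
sensing~\cite{ct,wv}.
\item We prove a converse that matches it in the exponent. Its main step is that
adding Gaussian noise to \emph{all} coordinates can be simulated by changing
\emph{few} of them. The number of changes is controlled by the entropy gained.
\item Together these give a phase transition at the budget $k_*$ defined in the
abstract. The exponent $1/2$ of~\cite{dhp22} is the case of bounded Fisher
information per coordinate. Every exponent in $(1/2,1)$ occurs as well.
\item For isotropic log-concave distributions we prove a concentration inequality in
the Hamming metric, valid in every basis. It shows that sparse adversarial examples
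are unavoidable at budget $d^{2/3+o(1)}$. The exponent $2/3$ cannot be improved.
\end{itemize}

We use the following notation. The Euclidean norm is $|x|$, the number of nonzero
coordinates is $\|x\|_0$, and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm.
Logarithms are natural unless a base is shown, and $\bar\Phi$ is the standard normal
tail function. The letter $C$ denotes a universal constant that may change from line
to line. The vector $G$ is standard Gaussian and independent of everything else. A
random vector is isotropic if it has mean zero and identity covariance. We assume
$d\ge4$.

\section{Problem Formulation}

Let $u_0=(1,\dots,1)/\sqrt d$, and let $\mu=cu_0$ for a constant $c>0$. The label $y$
is uniform on $\{\pm1\}$, and the input is
\begin{equation}\label{eq:model}
 x=y\mu+UZ .
\end{equation}
The noise $Z\in\R^d$ is independent of $y$. It has a density $p$, a finite second
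moment and finite differential entropy $h(Z)$. The orthogonal matrix $U$ specifies
the coordinate system in which the noise is observed and attacked. Both $p$ and $U$
are known to the classifier and to the adversary. The model of~\cite{dhp22} is the
case where $U=I$ and $p$ is a product of identical factors.

Let $\mathcal B_0(x,k)=\{x':\|x-x'\|_0\le k\}$ for an integer $k$. The \emph{robust
error} of a Borel classifier $\cC:\R^d\to\{\pm1\}$ and the \emph{optimal robust
error} are
\[
 \cL(\cC,k)=\PP\big(\exists\,x'\in\mathcal B_0(x,k):\ \cC(x')\ne y\big),
 \qquad \cL^*(k)=\inf_{\cC}\cL(\cC,k).
\]
The probability is over $y$ and $Z$, with $U$ fixed. The \emph{standard error} is
the case $k=0$. A constant classifier shows that $\cL^*(k)\le1/2$. Sets defined by an
existential quantifier, as above, are analytic and hence universally measurable.

We consider a sequence of such problems with $d\to\infty$ and suppress the index
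$d$. A statement holds \emph{for almost all bases} if it holds for a set of matrices
$U$ whose Haar probability tends to one.

\section{Main Results}

For $\sigma>0$, let $Z_\sigma=Z+\sigma G$ and let $p_\sigma$ be its density. Define
\[
 \imath_\sigma=\log\frac{p(Z)}{p_\sigma(Z_\sigma)},\qquad
 \Delta(\sigma)=\E\,\imath_\sigma=h(Z_\sigma)-h(Z).
\]
These are the information density and the mutual information of the channel with
input $\sigma G$ and additive noise $Z$. The function $\Delta$ is positive,
continuous and nondecreasing. Hence there is a unique $k_*>0$, which we call the
\emph{critical budget}, such that
\begin{equation}\label{eq:kstar}
 \Delta(\sigma_*)=k_*,\qquad \sigma_*=k_*^{-1/2}.
\end{equation}
We also define
\[
 \delta(s)=\frac12\,\E\int|p(z+sG)-p(z)|\,dz ,
\]
which is an upper bound on the total variation distance between $Z$ and $Z_s$.

We make three assumptions. The first normalizes the noise. The second excludes
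structure at superpolynomially small scales. The third is a weak form of information
stability. Section~\ref{sec:families} verifies them for several families, including
all isotropic log-concave distributions.

\begin{assumption}\label{a1}
We have $\E Z=0$, $\E|Z|^2=d$ and $\|\Cov Z\|_{\rm op}=o(d)$, and $|Z|^2/d\to1$ in
probability.
\end{assumption}

\begin{assumption}\label{a2}
There is a constant $b\ge1$ such that $\delta(d^{-b})\to0$.
\end{assumption}

\begin{assumption}\label{a3}
For every $\epsilon>0$, we have $\PP(\imath_{\sigma_*}\ge d^{-\epsilon}k_*)\to1$.
\end{assumption}

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold. Let $1\le k\le d/4$ be a sequence
of budgets, and fix $\eta>0$.
\begin{enumerate}
\item If $\limsup\log_d(k/k_*)<0$, then $\cL^*(k)\le\bar\Phi(c)+\eta$ for almost all
bases.
\item If $\liminf\log_d(k/k_*)>0$, then $\cL^*(k)\ge1/2-\eta$ for almost all bases.
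\end{enumerate}
\end{thm}

The number $\bar\Phi(c)$ is the limiting error of the linear classifier
$\operatorname{sign}\sum_ix_i$ when there is no adversary. Theorem~\ref{thm:main} is
deduced in Appendix~\ref{app:main} from Theorems~\ref{thm:ach} and~\ref{thm:conv},
whose conditions lose only logarithmic factors.

\subsection{The Critical Budget}

Equation~\eqref{eq:kstar} has the following interpretation. A budget $k$ is enough
to hide a perturbation of length about $\sigma\sqrt d$ in the noise, where
$\Delta(\sigma)=k$. A $k$-sparse vector of that length can move $\ip{u_0}{x}$ by
$\sigma\sqrt k$. The label is lost when this quantity exceeds a constant.

We record the standard facts about $\Delta$ that the proofs use. Write
$p_\sigma=e^{-V_\sigma}$ and
\[
 \xi_\sigma=\E[G\mid Z_\sigma]=\sigma\nabla V_\sigma(Z_\sigma),\qquad
 \cJ(\sigma)=\E|\xi_\sigma|^2 .
\]
Thus $\cJ(\sigma)/\sigma^2$ is the Fisher information of $Z_\sigma$, which is
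nonincreasing in $\sigma$. De Bruijn's identity in integral form~\cite{barron} gives
\begin{equation}\label{eq:debruijn}
 \Delta(\sigma)=\int_0^\sigma\cJ(\tau)\,\frac{d\tau}{\tau},
 \qquad\text{and hence}\qquad \cJ(\sigma)\le2\Delta(\sigma).
\end{equation}
If $\E|Z|^2\le d$, the entropy power inequality gives
$\Delta(\sigma)\ge\frac d2\log(1+\sigma^2)$. It follows that $k_*(k_*+1)\ge d/2$, so
\begin{equation}\label{eq:klower}
 k_*\ge\sqrt d/2\qquad\text{and}\qquad\sigma_*\le1 .
\end{equation}

\subsection{Achievability: Upper Bound on the Optimal Robust Error}

Given a compact set $T$ of noise values, call an input \emph{plausible} if it lies
in $UT+\R u_0$. Our classifier is
\begin{equation}\label{eq:classifier}
 \cC_T(x')=\begin{cases}
 +1&\text{if some plausible }\hat x\in\mathcal B_0(x',k)\text{ has }\sum_i\hat x_i>0,\\
 -1&\text{otherwise.}\end{cases}
\end{equation}
We choose $T$ so that it has probability close to one, and so that all plausible
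repairs of an input have nearly the same sum.

\begin{thm}\label{thm:ach}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold. Let $1\le k\le d/4$ and
$\sigma>0$ be sequences such that
\[
 k\sigma^2\to0\qquad\text{and}\qquad\PP(\imath_\sigma\ge60\,b\,k\log d)\to1 .
\]
Fix $\eta>0$. For almost all bases there is a set $T$ with
$\cL(\cC_T,k)\le\bar\Phi(c)+\eta$.
\end{thm}

The proof is in Appendix~\ref{app:ach}.

\subsection{Converse: Lower Bound on the Optimal Robust Error}

The attack has two stages. The adversary first replaces the noise $Z$ by its smoothed
version $Z_{\sigma_*}$. It then removes the mean from the smoothed noise. Each stage
costs about $k_*$ coordinates. Without the first stage, the second could be much
more expensive, since $Z$ may have infinite Fisher information.

\begin{thm}\label{thm:conv}
\leavevmode
\begin{enumerate}
\item Suppose that Assumptions~\ref{a1} and~\ref{a2} hold and that
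$k/(k_*\log d)\to\infty$. For every fixed $\eta>0$, we have $\cL^*(k)\ge1/2-\eta$ for
almost all bases.
\item If $p$ is log-concave, then for every $U$ and every $k\ge1$,
\[
 \cL^*(k)\ge\frac12-\frac{(1+c)\,k_*}{2k}.
\]
\end{enumerate}
\end{thm}

The proof, in Appendix~\ref{app:conv}, works with the dual form of this attack. It
splits a difference of densities into pieces that integrate to zero along coordinate
lines. This description of Hamming transport appears in~\cite{dmtl}. The second stage
is an infinitesimal form of the hybrid argument in~\cite{ddklp}.

\subsection{Families of Noise Distributions}\label{sec:families}

\begin{thm}\label{thm:fam}
Assumptions~\ref{a1}--\ref{a3} hold in each of the following cases.
\begin{enumerate}
\item Assumption~\ref{a1} holds and the Fisher information $\int|\nabla p|^2/p$ is
$O(d)$. In this case $k_*=\Theta(\sqrt d)$.
\item The coordinates of $Z$ are i.i.d.\ Gamma variables with a fixed shape
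$a\in(0,2)$, normalized to mean zero and variance one. In this case
$k_*=\Theta(d^{2/(2+a)})$.
\item Assumption~\ref{a1} holds, $Z$ is log-concave, and $\Cov Z\succeq d^{-O(1)}I$.
\item $Z$ is isotropic and log-concave. In this case $k_*\le C(d\log d)^{2/3}$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:fam}.

\begin{rem}
Part~1 of Theorem~\ref{thm:main} cannot hold in every basis. For i.i.d.\ exponential
noise ($a=1$) and $U=I$, the coupling of~\cite{dhp22} erases the label with
$O(\sqrt d)$ changes on average. In almost all bases, the same noise tolerates
$d^{2/3-\epsilon}$ changes. The covariance matrix is the identity in both cases. The
gain comes from the hard boundary of the support, as in consistent reconstruction
from bounded noise~\cite{rg}.
\end{rem}

\subsection{Log-Concave Distributions in an Arbitrary Basis}

For log-concave data, the limit $d^{2/3}$ does not depend on the additive
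model~\eqref{eq:model}.

\begin{thm}\label{thm:conc}
Let $Z$ be log-concave with $I\preceq\Cov Z\preceq\kappa I$. Let $A,B\subset\R^d$ be
measurable sets with $\|x-x'\|_0\ge k$ for all $x\in A$ and $x'\in B$. Then
\[
 \min\{\PP(Z\in A),\PP(Z\in B)\}\le
 \varepsilon_k:=C\exp\Big(-\frac{k^{3/2}}{C\sqrt\kappa\,d\log d}\Big).
\]
In particular, suppose that a Borel function $f$ changes by at most one when a single
coordinate is changed, and let $m$ be a median of $f(Z)$. Then
$\PP(|f(Z)-m|\ge k)\le2\varepsilon_k$.
\end{thm}

\begin{cor}\label{cor:any}
Suppose that the two classes are equally likely and have arbitrary log-concave
distributions, with covariance matrices between $I$ and $\kappa I$. Then every
classifier with $\cL(\cC,0)>\varepsilon_k$ has $\cL(\cC,k)\ge(1-\varepsilon_k)/2$.
\end{cor}

For independent coordinates the tail in Theorem~\ref{thm:conc} would be
$\exp(-k^2/Cd)$~\cite{mcd}. The next result shows that the power $3/2$ is the right
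one for log-concave distributions.

\begin{thm}\label{thm:sharp}
Let $d\ge C$ and $1\le k\le d/(C\log d)$, and put $\rho=Ck^{3/2}(\log d)/d$.
\begin{enumerate}
\item There is an isotropic log-concave distribution on $\R^d$ with two sets at
Hamming distance more than $2k$, each of probability at least $\frac14e^{-2\rho}$.
\item There is an isotropic log-concave noise distribution for which, with $U=I$,
\[
 \cL^*(0)=\bar\Phi(c)\qquad\text{and}\qquad\cL^*(k)\le\bar\Phi(c-\rho)+C/d .
\]
\end{enumerate}
\end{thm}

So some isotropic log-concave noise has a constant standard error and loses nothing
to a budget $k\ll(d/\log d)^{2/3}$. By Theorems~\ref{thm:conv} and~\ref{thm:fam}, no
such noise allows better than a random guess when $k\gg(d\log d)^{2/3}$. The proofs
are in Appendices~\ref{app:conc} and~\ref{app:sharp}.

\section{Conclusion}

In almost all coordinate systems, the exponent of the tolerable $\ell_0$ budget is
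given by one entropy equation for the noise. It equals $1/2$ for smooth noise, is at
most $2/3$ for isotropic log-concave noise, and can be arbitrarily close to one in
general. We have not removed the logarithmic gaps. Below the threshold we have bounded
the optimal error by $\bar\Phi(c)$, but have not found its limit for general noise.
We also make no claim that the classifier~\eqref{eq:classifier} can be computed
efficiently.

\appendix

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

The following lemma constructs the set $T$. It is proved at the end of this section.

\begin{lem}\label{lem:sep}
Let $n\ge2$, and let $Z\in\R^n$ have density $p$ and satisfy $\E|Z|^2\le n$. Let
$F_1,\dots,F_N$ be subspaces of dimension at most $m$. Let $\sigma,\gamma>0$ and
$0<s\le1$, and put $r=3\sigma\sqrt n+s$. There are sets $T_U\subset\R^n$, indexed by
the orthogonal matrices, with the following properties.
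\begin{enumerate}
\item If $z,z'\in T_U$ and $U(z-z')\in\bigcup_jF_j$, then $|z-z'|<r$.
\item If $U$ is Haar distributed and independent of $Z$, then
\[
 \PP(Z\notin T_U)\le6\,\PP(\imath_\sigma<\gamma)+6\delta(s)+\frac3n
 +300Nn^2\Big(\frac{3n}s\Big)^me^{-\gamma/4}.
\]
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Apply Lemma~\ref{lem:sep} with $n=d$, $s=d^{-b}$ and $\gamma=60bk\log d$ to the
subspaces $\R^S+\R u_0$, where $S$ ranges over the sets of $2k$ coordinates. Here
$N\le d^{2k}$ and $m=2k+1$. The last term in the lemma is at most
$300\,d^{k(10+3b)-15bk}\le300/d$. By Markov's inequality and inner regularity, for
almost all bases there is a compact $T\subset T_U$ with $\PP(Z\notin T)\le\eta/2$.

Let $\Pi$ be the orthogonal projection onto $u_0^\perp$. If $\|v\|_0\le2k$, then
$\ip{u_0}v^2\le(2k/d)|v|^2\le|v|^2/2$. Hence $|v|^2\le2|\Pi v|^2$, and
\begin{equation}\label{eq:sparse}
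 |\ip{u_0}v|\le2\sqrt{k/d}\;|\Pi v| .
\end{equation}
Suppose that $v$ is also the difference of two plausible inputs, whose noise values
are $z,z'\in T$. Then $U(z-z')$ lies in one of the chosen subspaces, so
$|\Pi v|\le|z-z'|<r$. By~\eqref{eq:sparse},
\begin{equation}\label{eq:rho}
 |\ip{u_0}v|\le\rho_0:=6\sigma\sqrt k+s .
\end{equation}

Now suppose that $Z\in T$ and $y\ip{u_0}x>\rho_0$, and let $x'\in\mathcal B_0(x,k)$.
The ball $\mathcal B_0(x',k)$ contains the plausible point $x$. By~\eqref{eq:rho},
every plausible point $\hat x$ in this ball has $y\ip{u_0}{\hat x}>0$. Thus
$\cC_T(x')=y$, and
\begin{equation}\label{eq:err}
 \cL(\cC_T,k)\le\PP(Z\notin T)+\PP\big(y\ip{u_0}x\le\rho_0\big).
\end{equation}

We have $y\ip{u_0}x=c+y\ip\theta Z$, where $\theta=U^{\mathsf T}u_0$ is uniform on
the sphere. Let $Z'$ be an independent copy of $Z$. The Diaconis--Freedman
theorem~\cite{df,dz} states that if $|Z|^2/d\to1$ and $\ip Z{Z'}/d\to0$ in
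probability, then the law of $\ip\theta Z$ given $\theta$ converges weakly to
$\mathcal N(0,1)$, in probability. It applies because
$\E\ip Z{Z'}^2\le d\,\|\Cov Z\|_{\rm op}=o(d^2)$. Since $\rho_0\to0$, the last term
of~\eqref{eq:err} tends to $\bar\Phi(c)$ in probability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
For measurable $f:\R^n\to[0,1]$, write $\bar f(v)=\E f(v+G)$. The likelihood ratio of
two Gaussian translates has second moment $e^{|v-v'|^2}$, so the Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:harnack}
 \bar f(v)^2\le\bar f(v')\,e^{|v-v'|^2}.
\end{equation}

\emph{Step 1: a random displacement lowers the density.} Let $A$ be the set of $z$
such that
\[
 |z|\le n,\qquad p(z)>0,\qquad
 \PP\big(p_\sigma(z+\sigma G)\le e^{-\gamma}p(z)\big)\ge1/2 .
\]
By Markov's inequality, $\PP(Z\notin A)\le1/n+2\PP(\imath_\sigma<\gamma)$.

Fix $z\in A$ and take $f(v)=\min\{1,p(z+\sigma v)/p(z)\}$. Then
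$\bar f(v)\le p_\sigma(z+\sigma v)/p(z)$, so $\bar f\le e^{-\gamma}$ on a closed set
of Gaussian measure at least $1/2$. By Gaussian concentration, $G$ lies within
distance $\sqrt{\gamma/2}$ of this set except with probability $e^{-\gamma/4}$. When
it does, \eqref{eq:harnack} gives $\bar f(G)\le e^{-\gamma/4}$. Therefore
\begin{equation}\label{eq:accept}
 \E\min\{p(z),p(z+\sqrt2\sigma G)\}=p(z)\,\E\bar f(G)\le2e^{-\gamma/4}p(z).
\end{equation}

\emph{Step 2: larger displacements.} Let $w=p\mathbf 1_A$, let $\varphi_\tau$ be the
density of $\tau G$, and put
\[
 Q(\tau)=\E\int\min\{w(z),w(z+\tau G)\}\,dz
 =\int_0^\infty\big\langle\mathbf 1_{\{w>\lambda\}},
 \varphi_\tau*\mathbf 1_{\{w>\lambda\}}\big\rangle_{L^2}\,d\lambda .
\]
By Plancherel's theorem, $Q$ is nonincreasing. By~\eqref{eq:accept},
$Q(\sqrt2\sigma)\le2e^{-\gamma/4}$. Writing $S_z=\{z'\in A:p(z')\ge p(z)/2\}$, we get
\begin{equation}\label{eq:alltau}
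 \int_Ap(z)\,\PP(z+\tau G\in S_z)\,dz\le2Q(\tau)\le4e^{-\gamma/4}
 \qquad(\tau\ge\sqrt2\sigma).
\end{equation}

\emph{Step 3: the set $T_U$.} Let $\pi_z(x)=\PP(x+sG\in S_z)$ and
$A_0=\{z\in A:\pi_z(z)\ge1/2\}$. The definition of $\delta$ gives
\[
 \PP(Z_s\notin A)\le\PP(Z\notin A)+\delta(s),\qquad
 \PP\big(p(Z_s)<p(Z)/2\big)\le2\delta(s).
\]
By Markov's inequality, $\PP(Z\notin A_0)\le3\PP(Z\notin A)+6\delta(s)$.

Call $z'\in A_0$ a \emph{rival} of $z\in A_0$ if $p(z')\ge p(z)$, $|z'-z|\ge r$ and
$U(z'-z)\in\bigcup_jF_j$. Let $T_U$ consist of the points of $A_0$ that have no
rival. If two points violated property~1, the one with the smaller density would
have a rival. So property~1 holds.

\emph{Step 4: rivals are rare.} We may assume that $r\le2n$, since otherwise there are
no rivals. Fix $z\in A_0$ and one subspace $F$ of dimension $\ell\ge1$. Let
$\omega_\ell$ be the volume of the unit ball of $F$. Suppose that $z'$ is a rival of
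$z$ with $U(z'-z)\in F$. Then $S_{z'}\subset S_z$, so $\pi_z(z')\ge1/2$.
By~\eqref{eq:harnack}, $\pi_z\ge1/(4e)$ within distance $s$ of $z'$. Hence
\[
 \int_{v\in F,\ 3\sigma\sqrt n\le|v|\le3n}\pi_z(z+U^{\mathsf T}v)\,dv
 \ge\frac{\omega_\ell s^\ell}{4e}.
\]
Let $\theta$ be uniform on the sphere and put $\bar\pi_z(t)=\E\pi_z(z+t\theta)$. By
polar coordinates and Markov's inequality, the probability over $U$ that such a rival
exists is at most
\begin{equation}\label{eq:rival}
 \frac{4e\,\ell\,(3n)^{\ell-1}}{s^\ell}\int_{3\sigma\sqrt n}^{3n}\bar\pi_z(t)\,dt .
\end{equation}
For $n\ge2$ we have $\PP(1\le|G|\le2\sqrt n)\ge e^{-1/2}-1/4\ge1/3$. Therefore
\[
 \int_{\sqrt2\sigma}^{3n}\E\pi_z(z+\tau G)\,d\tau
 =\E\bigg[\frac1{|G|}\int_{\sqrt2\sigma|G|}^{3n|G|}\bar\pi_z(t)\,dt\bigg]
 \ge\frac1{6\sqrt n}\int_{3\sigma\sqrt n}^{3n}\bar\pi_z(t)\,dt .
\]
Moreover, $\E\pi_z(z+\tau G)=\PP(z+\sqrt{\tau^2+s^2}\,G\in S_z)$.
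Integrating~\eqref{eq:rival} against $p$ over $A_0$ and using~\eqref{eq:alltau} thus
gives at most $96e\,\ell\sqrt n\,(3n/s)^\ell e^{-\gamma/4}$. Summing over the $N$
subspaces proves property~2.
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Call a Borel function $f$ \emph{Hamming Lipschitz} if $|f(x)-f(x')|\le\|x-x'\|_0$ for
all $x,x'$. Such a function is bounded. Suppose that $\phi\in L^1$ integrates to zero
along almost every line parallel to the $i$th axis. On each such line, we may subtract
from $f$ the midpoint of its essential range. This gives
\begin{equation}\label{eq:line}
 \Big|\int f\phi\Big|\le\frac12\|\phi\|_{L^1}.
\end{equation}

Let $p^U_\tau$ be the density of $UZ_\tau$. It satisfies
$\partial_\tau p^U_\tau=\tau\sum_i\partial_{ii}p^U_\tau$. By~\eqref{eq:line}, for
$0<s\le\sigma_*$ and every $v\in\R^d$,
\begin{equation}\label{eq:smooth}
 |\E f(v+UZ_{\sigma_*})-\E f(v+UZ_s)|\le
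 D_U:=\frac12\int_s^{\sigma_*}\sum_i\|\partial_{ii}p^U_\tau\|_{L^1}\,\tau\,d\tau .
\end{equation}
Next, differentiate along the segment from $-\mu$ to $\mu$. By~\eqref{eq:line}, the
Cauchy--Schwarz inequality and~\eqref{eq:debruijn},
\begin{equation}\label{eq:shift}
 |\E f(\mu+UZ_{\sigma_*})-\E f(-\mu+UZ_{\sigma_*})|
 \le\sum_i|\mu_i|\,\|\partial_ip^U_{\sigma_*}\|_{L^1}
 \le\frac{c\sqrt{\cJ(\sigma_*)}}{\sigma_*}\le\sqrt2\,c\,k_* .
\end{equation}

Fix a classifier. Let $A_\pm$ be compact sets of points $x$ for which the classifier
equals $\pm1$ on all of $\mathcal B_0(x,k)$. Their Hamming distance exceeds $2k$. Let
$f(x)$ be the minimum of $2k$ and the Hamming distance from $x$ to $A_-$. Then
\begin{align*}
 \PP(\mu+UZ\in A_+)+\PP(-\mu+UZ\in A_-)-1
 &\le\frac{\E f(\mu+UZ)-\E f(-\mu+UZ)}{2k}\\
 &\le2\delta(s)+\frac{2D_U+\sqrt2\,c\,k_*}{2k},
\end{align*}
by~\eqref{eq:smooth} and~\eqref{eq:shift}. Taking suprema over $A_\pm$ and over
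classifiers gives
\begin{equation}\label{eq:master}
 \cL^*(k)\ge\frac12-\delta(s)-\frac{D_U+c\,k_*}{2k}.
\end{equation}
It remains to bound $D_U$.

\underline{Part 2.} The density $p^U_\tau$ is log-concave, so
$\partial_{ii}p^U_\tau\le(\partial_ip^U_\tau)^2/p^U_\tau$. The left side integrates
to zero, so its $L^1$ norm is twice the integral of its positive part. Hence
$\sum_i\|\partial_{ii}p^U_\tau\|_{L^1}\le2\cJ(\tau)/\tau^2$. By~\eqref{eq:debruijn},
$D_U\le\Delta(\sigma_*)=k_*$. Now let $s\to0$ in~\eqref{eq:master}. We have
$\delta(s)\to0$ because translation is continuous in $L^1$.

\underline{Part 1.} If $k\ge d$, then $\cL^*(k)=1/2$. So we may assume that
$k_*\le d$, and then $s=d^{-b}\le\sigma_*$. Define the random matrix
\[
 H=\tau^2\,\frac{\nabla^2p_\tau}{p_\tau}(Z_\tau)=\E[GG^{\mathsf T}-I\mid Z_\tau].
\]
If $u_i$ is the $i$th row of $U$, then
$\tau^2\|\partial_{ii}p^U_\tau\|_{L^1}=\E|\ip{u_i}{Hu_i}|$. For $\theta$ uniform on
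the sphere and $H$ fixed,
\[
 \E_\theta\ip\theta{H\theta}^2=\frac{(\tr H)^2+2\|H\|_\HS^2}{d(d+2)}.
\]
Averaging over $U$, we obtain
\[
 \tau^2\,\E_U\sum_i\|\partial_{ii}p^U_\tau\|_{L^1}\le\E|\tr H|+\sqrt2\,\E\|H\|_\HS .
\]
The first term is at most $\E\big||G|^2-d\big|\le\sqrt{2d}$.

For the second term, let $B$ be symmetric with $\|B\|_\HS=1$. We have
$\log\E e^{\lambda(G_1^2-1)}\le2\lambda^2$ for $|\lambda|\le1/4$, so
$\log\E e^{(\ip G{BG}-\tr B)/4}\le1/8$. Let $\mathsf D$ be the relative entropy of the
conditional law of $G$ given $Z_\tau$ with respect to the law of $G$. The variational
formula for relative entropy gives $\tr(BH)\le4\mathsf D+1/2$. Take the supremum over
$B$ and use $\E\mathsf D=\Delta(\tau)\le k_*$. This gives $\E\|H\|_\HS\le4k_*+1/2$.

Substituting in~\eqref{eq:smooth} and using~\eqref{eq:klower}, we find
\[
 \E_UD_U\le(\sqrt d+3k_*)\log(\sigma_*/s)\le5b\,k_*\log d .
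\]
Hence $D_U/k\to0$ in probability, and the claim follows from~\eqref{eq:master}.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In the first case, there is $\epsilon>0$ with $k\le d^{-2\epsilon}k_*$ for large $d$.
Then $k\sigma_*^2\to0$, and $60bk\log d\le d^{-\epsilon}k_*$ for large $d$. By
Assumption~\ref{a3}, Theorem~\ref{thm:ach} applies with $\sigma=\sigma_*$. In the
second case, $k/(k_*\log d)\to\infty$, and Theorem~\ref{thm:conv} applies.\qed

\section{Proof of Theorem~\ref{thm:fam}}\label{app:fam}

We use two known results on log-concave vectors $X$ in $\R^d$. For a convex body $K$
with $0$ in its interior, write $\|x\|_K=\inf\{t>0:x\in tK\}$.
\begin{itemize}
\item[(F1)] If $X$ is isotropic, then $\E\|G\|_K\le C\log d\cdot\E\|X\|_K$ for every
such $K$~\cite{bk}.
\item[(F2)] Every smooth $\phi$ satisfies $\Var\phi(X)\le C_P\,\E|\nabla\phi(X)|^2$,
with $C_P\le C\|\Cov X\|_{\rm op}$. This is the recently proved
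Kannan--Lov\'asz--Simonovits conjecture~\cite{sz,bkl}.
\end{itemize}
The earlier bound of~\cite{klartag} can replace (F2), at the cost of a further factor
$\sqrt{\log d}$ in the denominator of the exponent in Theorem~\ref{thm:conc}. The next
two lemmas are proved at the end of this section.

\begin{lem}\label{lem:growth}
There is $M=Cd\log d\ge d$ such that every log-concave $Z$ with $\Cov Z\succeq I$
satisfies $\delta(\sigma)\le M\sigma$ and $\Delta(\sigma)\le M\sigma+2$ for all
$\sigma>0$.
\end{lem}

\begin{lem}\label{lem:score}
Let $Z$ be log-concave, and let $m_\sigma$ be a median of $|\xi_\sigma|$. Then
$\Cov(G\mid Z_\sigma)\preceq I$, the function $\cJ$ is nondecreasing, and for $t\ge0$,
\[
 \PP(|\xi_\sigma|\ge m_\sigma+t)\le2e^{-t^2/4},\qquad
 \PP(|\xi_\sigma|\le m_\sigma-t)\le2e^{-t^2/4}.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:fam}]
Weighting the joint law of $(G,Z_\sigma)$ by $e^{-\imath_\sigma}$ gives the product of
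its marginals, restricted to the pairs $(g,x)$ with $p(x-\sigma g)>0$. So every vector
$\zeta$ that is a function of $Z_\sigma$ satisfies
$\E\exp(\ip\zeta G-|\zeta|^2/2-\imath_\sigma)\le1$. Hence
\begin{equation}\label{eq:test}
 \PP\big(\imath_\sigma<\ip\zeta G-|\zeta|^2/2-\log d\big)\le1/d .
\end{equation}

\underline{Case 1.} Let the Fisher information be at most $I_0d$.
By~\eqref{eq:debruijn}, $\Delta(\sigma)\le I_0d\sigma^2/2$. With~\eqref{eq:klower},
this gives $k_*=\Theta(\sqrt d)$. Also
$\delta(s)\le\frac s2\int|\nabla p|\le\frac s2\sqrt{I_0d}$, so Assumption~\ref{a2}
holds with $b=1$. Take $\sigma=\sigma_*$ and $\zeta=\sigma Z_\sigma$. Since
$\sigma\to0$ and $\sigma^2d=\Theta(k_*)\to\infty$, Assumption~\ref{a1} gives
\[
 \frac{\ip\zeta G-|\zeta|^2/2}{\sigma^2d}
 =\frac{\ip ZG}{\sigma d}+\frac{|G|^2}d-\frac{|Z_\sigma|^2}{2d}\to\frac12
\]
in probability. Assumption~\ref{a3} follows from~\eqref{eq:test}.

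\underline{Case 2.} Assumption~\ref{a1} follows from the law of large numbers. The
other quantities are translation invariant. So we may let each coordinate $X$ have
density $q(z)\propto z^{a-1}e^{-\sqrt az}$ on $z>0$. We claim that there are constants
$c_a,C_a>0$ such that, for $\sigma\le1$,
\begin{equation}\label{eq:gamma}
 \E e^{-\imath_\sigma}\le e^{-c_ad\sigma^a},\qquad
 \Delta(\sigma)\le C_ad\sigma^a,\qquad
 \delta(\sigma)\le C_ad\sigma^{\min(a,1)}.
\end{equation}
These three quantities are respectively multiplicative, additive and subadditive over
coordinates. It therefore suffices to treat one coordinate.

By the observation preceding~\eqref{eq:test},
$\E e^{-\imath_\sigma}=\PP(X+\sqrt2\sigma G>0)\le1-c_a\sigma^a$. This is the first
bound. Since $q$ is unimodal, its total variation distance from its translate by $v$
is at most the largest mass of an interval of length $|v|$. This gives the third bound.

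For the second, let $\chi$ equal $0$ on $[0,\sigma]$, equal $1$ on $[2\sigma,\infty)$,
and be linear in between. Integration by parts gives
\[
 \E[G\chi(X)\mid X+\sigma G]
 =-\sigma\,\E\Big[\frac{(q\chi)'}q(X)\,\Big|\,X+\sigma G\Big].
\]
Split $G=G(1-\chi(X))+G\chi(X)$ and apply Jensen's inequality. Since
$|(q\chi)'/q|(z)\le C_a(1+1/z)$ and $a<2$,
\[
 \cJ(\sigma)\le2\PP(X\le2\sigma)+C_a\sigma^2\int_\sigma^\infty(1+1/z)^2q(z)\,dz
 \le C_a\sigma^a .
\]
Now~\eqref{eq:debruijn} gives the second bound.

By Jensen's inequality, the first bound gives $\Delta(\sigma)\ge c_ad\sigma^a$. Thus
$k_*=\Theta(dk_*^{-a/2})$, which is the stated rate. By Markov's inequality, the first
bound also gives Assumption~\ref{a3}. The third gives Assumption~\ref{a2}.

\underline{Case 3.} Apply Lemma~\ref{lem:growth} to a polynomially large multiple of
$Z$. It gives a constant $b\ge1$ with $\delta(d^{-b})\to0$ and $\Delta(d^{-b})\le3$.
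By~\eqref{eq:debruijn}, \eqref{eq:klower} and the monotonicity of $\cJ$,
\[
 \cJ(\sigma_*)\ge\frac{k_*-3}{b\log d}.
\]
Take $\zeta=\xi=\xi_{\sigma_*}$ in~\eqref{eq:test}, and write
$\ip\xi G-|\xi|^2/2=|\xi|^2/2+\ip\xi{G-\xi}$. By Lemma~\ref{lem:score}, the difference
$|\xi|-\sqrt{\cJ(\sigma_*)}$ is bounded in probability, and
$\E\ip\xi{G-\xi}^2\le\cJ(\sigma_*)$. So $\imath_{\sigma_*}\ge\cJ(\sigma_*)/3$ with
probability tending to one. This proves Assumption~\ref{a3}.

\underline{Case 4.} By (F2), $\Var|Z|^2\le Cd$. So Assumption~\ref{a1} holds and
Case~3 applies. Lemma~\ref{lem:growth} gives $k_*\le Mk_*^{-1/2}+2$, and hence
$k_*\le CM^{2/3}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
We compare translates of $p$ with dilates of $p$, as in~\cite{cz}. Assume that
$\E Z=0$, and write $p=(\sup p)\,e^{-W}$, where $W\ge0$ is convex and lower
semicontinuous. The bound $h(Z)\le d-\log\sup p$ for log-concave densities~\cite{bm}
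and Jensen's inequality give $W(0)\le\E W(Z)\le d$. So $K=\{W\le2d\}$ is a convex body
with $0$ in its interior.

If $1<t<\|z\|_K$, then $2d<W(z/t)\le W(z)/t+d$. Hence $\|z\|_K\le1+W(z)/d$, and
$\E\|Z\|_K\le2$. Let $\Sigma=\Cov Z\succeq I$. Jensen's inequality and (F1) give
\[
 L:=\E\|G\|_K\le\E\|\Sigma^{1/2}G\|_K\le C\log d .
\]

Let $q_\epsilon$ be the density of $(1+\epsilon)Z$. If $\epsilon>0$ and
$\|v\|_K\le\epsilon$, convexity gives
$W\big(\frac{z+v}{1+\epsilon}\big)\le W(z)+2\epsilon d$. Therefore
\begin{equation}\label{eq:dilate}
 q_\epsilon(z+v)\ge e^{-3\epsilon d}p(z)\qquad\text{for all }z .
\end{equation}
Thus $Z$ and $Z+v$ are both within total variation distance $3\epsilon d$ of
$(1+\epsilon)Z$. Taking $v=\sigma G$ and $\epsilon=\|v\|_K$ gives
$\delta(\sigma)\le6dL\sigma$.

For the entropy bound, let $N=\lceil\|G\|_K/L\rceil$, so that $\E N\le2$. Compare
$p_\sigma$ with the density $q=\sum_{j\ge1}2^{-j}q_{jL\sigma}$. Keeping only the term
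$j=N$ and using~\eqref{eq:dilate}, we get
\[
 h(Z_\sigma)\le-\E\log q(Z_\sigma)\le h(Z)+(\log2+3dL\sigma)\,\E N
 \le h(Z)+2+6dL\sigma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
The function $V=V_\sigma$ is convex, and
$\Cov(G\mid Z_\sigma)=I-\sigma^2\nabla^2V(Z_\sigma)$. This proves the first claim and
shows that $0\preceq\nabla^2V\preceq I/\sigma^2$.

Write $J(\sigma^2)=\cJ(\sigma)/\sigma^2$ for the Fisher information. It satisfies
$J=\E\tr\nabla^2V(Z_\sigma)$ and $J'=-\E\|\nabla^2V(Z_\sigma)\|_\HS^2$~\cite{villani}.
Hence $J'\ge-J/\sigma^2$, which proves the second claim.

For the tail bounds we follow the Pr\'ekopa--Leindler argument of~\cite{bl}. A convex
function with Hessian at most $I/\sigma^2$ satisfies
\[
 V(x)\ge V(w)+\ip{\nabla V(w)}{x-w}+\frac{\sigma^2}2|\nabla V(x)-\nabla V(w)|^2 .
\]
Apply this at $x$ and at $x'$ with $w=(x+x')/2$, and average. We get
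\[
 \frac{V(x)+V(x')}2\ge V\Big(\frac{x+x'}2\Big)
 +\frac{\sigma^2}8|\nabla V(x)-\nabla V(x')|^2 .
\]
Suppose that $\sigma|\nabla V(x)-\nabla V(x')|\ge t$ for all $x\in A$ and $x'\in B$.
The Pr\'ekopa--Leindler inequality then gives
$\PP(Z_\sigma\in A)\,\PP(Z_\sigma\in B)\le e^{-t^2/4}$. Take $A$ and $B$ to be a
sublevel set and a superlevel set of $\sigma|\nabla V|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:conc}}\label{app:conc}

We first prove concentration for a smoothed version of $Z$, and then transfer it back
along the heat flow. The following lemma is proved at the end of this section.

\begin{lem}\label{lem:var}
Let $X$ have a smooth log-concave density $e^{-V}$ on $\R^d$, with Poincar\'e constant
at most $C_P$. Let $S$ be a Borel set and $g$ a Borel function such that
$|g(x)-g(x')|\le\mathbf 1_S(x)$ whenever $\|x-x'\|_0\le1$. Then
\[
 \Var g(X)\le2\,\E\big[\mathbf 1_S(X)\big(d+C_P|\nabla V(X)|^2\big)\big].
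\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
We may assume that $A$ and $B$ are nonempty and compact, so $k\le d$. With $M$ as in
Lemma~\ref{lem:growth}, set
\[
 \sigma=\frac k{200M},\qquad u=\frac{\sqrt k}{30},\qquad s=\frac{e^{-u}}M .
\]
By (F2), the Poincar\'e constant of $Z_\sigma$ is at most $C_P=C\kappa\ge1$. Put
\[
 R=\frac{2\sqrt{C_Pk}}\sigma,\qquad t=\frac k{16R}=\frac{k^{3/2}}{6400\sqrt{C_P}\,M}.
\]
Note that $t\le u$. It suffices to prove a bound $Ce^{-t}$, so we may assume that $t$
exceeds a large constant. Then $u\ge\log M\ge1$, $k\ge900$ and $s\le\sigma\le1$.

By~\eqref{eq:debruijn} and Lemma~\ref{lem:growth}, the medians in
Lemma~\ref{lem:score} satisfy $m_\tau^2\le2\cJ(\tau)\le4M\tau+8$. Put
$\beta(\tau)=8M\tau+32u$, so that $\beta(\tau)\ge2m_\tau^2+16u$ and
$\beta(\sigma)\le k$. Since $|\xi_\tau|^2\le2m_\tau^2+2(|\xi_\tau|-m_\tau)_+^2$,
Lemma~\ref{lem:score} gives
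\begin{equation}\label{eq:excess}
 \E\big(|\xi_\tau|^2-\beta(\tau)\big)_+\le\int_{16u}^\infty2e^{-w/8}\,dw=16e^{-2u}.
\end{equation}
Let $f$ be Hamming Lipschitz, and let $m_0$ be a median of $f(Z_\sigma)$.

\emph{Step 1: concentration of $f(Z_\sigma)$.} Write $F(a)=\PP(f(Z_\sigma)>a)$. For
$a\ge m_0$, apply Lemma~\ref{lem:var} with $g=\min\{(f-a-1)_+,3R\}$ and $S=\{f>a\}$.
By~\eqref{eq:excess} and the inequality $d\le k/\sigma^2$,
\[
 \Var g(Z_\sigma)\le2\Big(d+\frac{C_Pk}{\sigma^2}\Big)F(a)+\frac{32C_P}{\sigma^2}e^{-2u}
 \le R^2\big(F(a)+e^{-2u}\big).
\]
On the other hand, $g(Z_\sigma)=0$ with probability at least $1/2$. As $R\ge1$, we have
$g(Z_\sigma)=3R$ with probability at least $F(a+4R)$. So the variance is at least
$\frac92R^2F(a+4R)$, and
\[
 F(a+4R)\le\tfrac29\big(F(a)+e^{-2u}\big).
\]
By induction, $F(m_0+4Rj)\le e^{-j}+e^{-2u}$ for all integers $j\ge0$. Taking
$j=\lfloor t\rfloor$ gives
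\begin{equation}\label{eq:step1}
 F(m_0+k/4)\le4e^{-t}.
\end{equation}

\emph{Step 2: transfer to $f(Z)$.} Let $\psi(w)=1/(1+e^{-w})$. We have $\psi'\le1/4$
and $|\psi''|\le\psi'$, and hence $\psi(w+1)-\psi(w)\le2\psi'(w)$. Fix $a\in\R$ and let
$g=\psi(f-a)$. Let $g_i(x)$ be the essential supremum of $g$ on the line through $x$
parallel to the $i$th axis. Then $0\le g_i-g\le2\psi'(f-a)$ almost everywhere.
Log-concavity gives $\partial_{ii}p_\tau\le(\partial_iV_\tau)^2p_\tau$. Therefore
\[
 \frac d{d\tau}\E g(Z_\tau)=\tau\sum_i\int(g-g_i)\,\partial_{ii}p_\tau
 \ge-\frac2\tau\,\E\big[\psi'(f(Z_\tau)-a)\,|\xi_\tau|^2\big].
\]
We compensate for this loss by moving the threshold. Let
$\Lambda(\tau)=2\int_s^\tau\beta(w)\,dw/w$. By the last display and~\eqref{eq:excess},
\[
 \frac d{d\tau}\E\psi\big(f(Z_\tau)-a+\Lambda(\tau)\big)
 \ge-\frac1{2\tau}\E\big(|\xi_\tau|^2-\beta(\tau)\big)_+\ge-\frac{8e^{-2u}}\tau .
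\]
We have $\log(\sigma/s)\le2u$. So the total loss from $\tau=s$ to $\tau=\sigma$ is at
most $16ue^{-2u}\le6e^{-u}$, and
\[
 \Lambda(\sigma)+u\le16M\sigma+129u^2\le k/4 .
\]
Replacing $Z$ by $Z_s$ costs at most $\delta(s)\le e^{-u}$. Since $\psi(-u)\le e^{-u}$,
it follows that
\[
 \tfrac12\PP(f(Z)\ge a)\le\E\psi\big(f(Z_\sigma)-a+\Lambda(\sigma)\big)+7e^{-u}
 \le F(a-k/4)+8e^{-u}.
\]
With $a=m_0+k/2$ and~\eqref{eq:step1}, this gives $\PP(f(Z)\ge m_0+k/2)\le24e^{-t}$.
Applying the same argument to $-f$ gives $\PP(f(Z)\le m_0-k/2)\le24e^{-t}$.

Finally, let $f$ be the Hamming distance to $A$. It is zero on $A$ and at least $k$ on
$B$. So either $A\subset\{f\le m_0-k/2\}$ or $B\subset\{f\ge m_0+k/2\}$. This proves
the first assertion. For the second, apply the first to the sets $\{f\le m\}$ and
$\{f\ge m+k\}$, and likewise to $-f$. This gives the claim when $\varepsilon_k<1/2$,
and otherwise the claim is trivial.
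\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
For some label $y$, the set $\{\cC\ne y\}$ has probability more than $\varepsilon_k$
under class $y$. The points that are robustly classified as $y$ lie at Hamming distance
more than $k$ from this set. By Theorem~\ref{thm:conc}, they have probability at most
$\varepsilon_k$ under class $y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
We use the duality argument based on Bochner's formula~\cite{cfm,barthe}. A related
coordinatewise duality is used in~\cite{kv}. For $\phi$ of class $C^2$ with compact
support, let
\[
 \mathcal A\phi=e^V\sum_i\partial_i(e^{-V}\partial_i\phi)
 =\sum_i(\partial_{ii}\phi-\partial_iV\,\partial_i\phi).
\]
Below, functions inside expectations are evaluated at $X$. Bochner's formula and the
convexity of $V$ give $\E\|\nabla^2\phi\|_\HS^2\le\E(\mathcal A\phi)^2$. The identity
$\E|\nabla\phi|^2=-\E[(\phi-\E\phi)\mathcal A\phi]$ and the Poincar\'e inequality give
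$\E|\nabla\phi|^2\le C_P\E(\mathcal A\phi)^2$.

Let $g_i(x)$ be the value of $g$ after the $i$th coordinate of $x$ is set to zero. It
does not depend on $x_i$, and $|g-g_i|\le\mathbf 1_S$. Hence
\begin{align*}
 \E[g\,\mathcal A\phi]
 &=\sum_i\E\big[(g-g_i)(\partial_{ii}\phi-\partial_iV\,\partial_i\phi)\big]\\
 &\le\E\big[\mathbf 1_S\big(\sqrt d\,\|\nabla^2\phi\|_\HS+|\nabla V|\,|\nabla\phi|\big)\big]\\
 &\le\Big(\sqrt{d\,\E\mathbf 1_S}+\sqrt{C_P\,\E[\mathbf 1_S|\nabla V|^2]}\Big)
 \sqrt{\E(\mathcal A\phi)^2}.
\end{align*}
The functions $\mathcal A\phi$ are dense among the mean-zero functions in
$L^2(e^{-V})$~\cite[Lemma~3]{cfm}. Letting $\mathcal A\phi\to g-\E g$ completes the
proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Identify $u_0^\perp$ isometrically with $\R^n$, where $n=d-1$. Let $X\in\R^n$ have
i.i.d.\ centered standard exponential coordinates. Apply Lemma~\ref{lem:sep} to $X$ and
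to the subspaces $\Pi\R^S$ with $|S|=2k$. Use the parameters
\[
 s=d^{-2},\qquad\gamma=120k\log d,\qquad\sigma=\frac{2\gamma}{c_1n},
\]
where $c_1$ is the constant in~\eqref{eq:gamma} for $a=1$. The hypothesis on $k$
ensures that $\sigma\le1$ and $k\le d/4$. By~\eqref{eq:gamma},
$\PP(\imath_\sigma<\gamma)\le e^{-\gamma}$ and $\delta(s)\le C/d$. As in
Appendix~\ref{app:ach}, the last term in the lemma is at most $300/d$. Hence there are
an orthogonal map $O$ of $u_0^\perp$ and a compact set $T\subset T_O$ with
$\PP(X\notin T)\le C/d$.

Suppose that two points of $OT+\R u_0$ differ by a vector $v$ with $\|v\|_0\le2k$.
Property~1 of the lemma gives $|\Pi v|<r$. By~\eqref{eq:sparse},
\begin{equation}\label{eq:final}
 |\ip{u_0}v|\le6\sigma\sqrt k+s\le\rho .
\end{equation}
Let $Z=wu_0+OX$, where $w$ is an independent log-concave variable with mean zero and
variance one. Then $Z$ is isotropic and log-concave.

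For part~1, let $w$ have the Laplace distribution. By~\eqref{eq:final}, the sets
$OT+[\rho,\infty)u_0$ and $OT+(-\infty,-\rho]u_0$ are at Hamming distance more than
$2k$. Each has probability at least
$(1-C/d)\frac12e^{-\sqrt2\rho}\ge\frac14e^{-2\rho}$.

For part~2, let $w$ be Gaussian. Then $\Pi x=OX$ is independent of $(y,\ip{u_0}x)$, and
$\ip{u_0}x=yc+w$. So the optimal standard error is $\bar\Phi(c)$. Use the
classifier~\eqref{eq:classifier} with $OT+\R u_0$ as the set of plausible inputs.
By~\eqref{eq:final} and the argument for~\eqref{eq:err}, its robust error is at most
$C/d+\bar\Phi(c-\rho)$.\qed

\end{document}
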